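\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\re}[1]{\xrightarrow{#1}}
\newcommand{\game}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\Lex}{\mathrm{Lex}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\Light}{\mathrm{Light}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\title{Positionality Governs the Complexity\\ of Lexicographical Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider games over finite graphs whose objective is a lexicographical
product, in the sense of Ohlmann, of an unbounded number of factors.
Let $W$ be a Borel prefix-independent objective over finitely many colors.
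We prove that if $W$ is positional over finite graphs, then so are its
lexicographical powers. The corresponding games are then in $\NP$, provided
one-player $W$-games are solvable in polynomial time. If $W$ is not
positional over finite graphs, these games are $\coNP$-hard and require
exponential memory, and if $W$ is positional for neither player they are
$\PSPACE$-hard.

Conversely, we show that hardness requires large strategies. Given universal
graphs for the factors, and the promise that the winner has a strategy with
$s$ states, the winner can be found in time $L^{O(\log s)}$, where $L$ is the
size of the game and of these graphs. The factors need not be positional.

For prefix-independent $\omega$-regular $W$ we obtain a complete
classification. Games with powers of $W$ reduce to parity games, or are
$\NP$-complete, $\coNP$-complete or $\PSPACE$-complete, depending only on
which players are positional.
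\end{abstract}

\section{Introduction}

\paragraph{Games.}
Eve and Adam build an infinite path in an edge-colored graph, each of them
choosing the next edge at the vertices they own. Eve wins if the resulting
sequence of colors lies in a given set $W$, her objective. The objective is
\emph{positional} for a player if, whenever that player can win, they can do
so by always taking the same edge from the same vertex. All game graphs in
this paper are finite.

Two questions are asked about nearly every objective that arises in reactive
synthesis: how much memory do the players need, and how hard is it to find the
winner? One link between them is classical. A positional strategy can be
guessed and checked, which is why parity and mean-payoff games lie in
$\NP\cap\coNP$, and Rabin games in $\NP$. There is no converse for a single
objective. Finitary parity games are solvable in polynomial time although Adam
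needs infinite memory~\cite{CHH09}, and mean-payoff parity games lie in
$\NP\cap\coNP$ although Eve does~\cite{CHJ05,CD12}. We prove that a converse
does hold once an objective may be combined with copies of itself.

\paragraph{Lexicographical products.}
Ohlmann~\cite{Ohl23} characterized positionality over infinite graphs, in the
presence of a neutral color, by means of well-ordered monotone universal
graphs. He deduced that prefix-independent positional objectives with a
neutral color are closed under \emph{lexicographical products}. In
$W_1\otimes\dots\otimes W_h$ each factor has its own colors, and a play is
judged by the highest factor whose colors occur infinitely often. The parity
objective is a product of trivial factors. A related operation on payoffs was
considered by Gimbert~\cite{Gim07}, and infinite products are studied
in~\cite{COSW25}.

The algorithmic side is understood for trivial factors. Parity games are
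solvable in quasi-polynomial time~\cite{CJKLS17}. This bound was extended to
mean-payoff games in 2026~\cite{OAI26}, and polynomial bounds for both appear
in a recent preprint~\cite{SP26}. We ask what happens for arbitrary factors.
Let $\Lex(W)$ be the problem of solving a game whose objective is a product of
$h$ copies of $W$, where $h$ is part of the input.

\paragraph{Our results.}
Let $W$ be Borel and prefix-independent, over finitely many colors. The table
summarizes what we prove about $\Lex(W)$.

\begin{center}
\begin{tabular}{l|l|l}
$W$ is positional for & arbitrary $W$ & $\omega$-regular $W$\\ \hline
both players & quasi-polynomial time$^{\dagger}$ & reduces to parity games\\
Eve only & $\NP$-complete$^{*}$ & $\NP$-complete\\
Adam only & $\coNP$-complete$^{*}$ & $\coNP$-complete\\
neither player & $\PSPACE$-hard & $\PSPACE$-complete
\end{tabular}
\end{center}

\noindent
The upper bounds marked $*$ assume that one-player $W$-games are solvable in
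polynomial time. The bound marked $\dagger$ assumes that $W$ has universal
graphs computable in polynomial time. The lower bounds need no further
assumption. For objectives with tractable one-player games, and unless
$\NP=\coNP$, this characterizes positionality for one player over finite
graphs: $W$ is positional if and only if $\Lex(W)\in\NP$.

Section~\ref{sec:main} proves this characterization. One direction is a
closure theorem: positionality over finite graphs is preserved by
lexicographical products, with or without neutral colors. The analogous
statement for unions is false~\cite{Koz24}. The other direction turns an
arbitrary failure of positionality into a Boolean quantifier.

The hard games of Section~\ref{sec:main} leave room for exponentially large
strategies, and Section~\ref{sec:algo} shows that this is unavoidable. We give
a quasi-polynomial algorithm for any class of product games in which the
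winner has a strategy of polynomial size and the factors have small universal
graphs. The factors may be non-positional for both players.
Section~\ref{sec:applications} completes the table, obtains every level of the
polynomial hierarchy by mixing factors, and gives examples.

\paragraph{Earlier work on the techniques.}
Hardness proofs based on evaluating a formula are known for particular
families, such as Rabin conditions~\cite{EJ88} and succinct Muller
conditions~\cite{HD05}. Bruy\`ere, Hautem and Raskin~\cite{BHR18} classify
another kind of lexicographic combination for several standard objectives. Our
reduction is of the same type, but applies to every non-positional objective.
It starts from the edge-splitting induction of Gimbert and
Zielonka~\cite{GZ05}, which Kopczy\'nski~\cite{Kop08} also used for one-sided
positionality.

In the closure theorem, the game on subsets and the folding of a strategy
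along an order come from~\cite{Ohl23}. Lemma~\ref{lem:order} was known in the
presence of a neutral color~\cite{Ohl21,OS24}. Sun~\cite{Sun26} uses blocks of
at least two colors to do without neutral colors, as we do. Our algorithm
follows Parys~\cite{Par19} in making one recursive call at full precision and
many at half precision; see also~\cite{JMT20}. The new step is to find the
input of that one call when the factors are arbitrary.

\section{Preliminaries}\label{sec:prelim}

Throughout, sets of colors are finite and nonempty. An \emph{objective} is a
Borel set $W\subseteq C^\omega$ which is prefix-independent, meaning that
$cw\in W\iff w\in W$. We write $\overline W$ for its complement.

\paragraph{Graphs.}
As in~\cite{Ohl23}, a \emph{pregraph} is a directed graph with colored edges
$v\re c v'$, and a \emph{graph} is a pregraph without sinks. Both are finite
here. A \emph{morphism} is a map on vertices which sends each edge to an edge
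of the same color. A pregraph \emph{satisfies} $W$ if the coloration of each
of its infinite paths is in $W$.

A pregraph $U$ is \emph{$s$-universal} for $W$ if it satisfies $W$, and every
pregraph with at most $s$ vertices which satisfies $W$ has a morphism to $U$.
We call $W$ \emph{checkable} if one can decide in polynomial time whether a
pregraph satisfies $W$, and whether it satisfies $\overline W$. This amounts
to solving the one-player games of each player.

\paragraph{Games.}
A game $\game$ consists of a graph, a partition of its vertex set $V$ between
Eve and Adam, and an objective. We write $n$ and $m$ for the numbers of
vertices and edges. Strategies may depend on the whole history. Games are
determined~\cite{Mar75}. By prefix-independence, a winning strategy never
leaves the winning region of its player.

It is convenient to let some edges be marked as \emph{exits} of Eve or of
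Adam. A play which takes an exit of a player stops and is won by that player.
The other edges are \emph{live}, and the colors of exits are irrelevant.

We say that $W$ is \emph{positional for Eve}, or just \emph{positional}, if in
every game with objective $W$ she has one positional strategy which wins from
her whole winning region. Positionality for Adam is defined symmetrically.
Allowing exits does not change these notions. Indeed, on the set of vertices
from which a player can force one of their own exits, they can do so
positionally. The live edges between the remaining vertices form a game
without exits, and a player who leaves it loses.

A \emph{finite strategy} of a player is a finite set $S$ of states with a map
$\pi:S\to V$ and the following data. Each state $s$ \emph{uses} one edge
leaving $\pi(s)$ if the player owns $\pi(s)$, and uses all edges leaving
$\pi(s)$ otherwise. For each live edge $\pi(s)\re c v$ that it uses, it has a
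transition $s\re c s'$ with $\pi(s')=v$. The strategy is \emph{winning} if it
uses no exit of the opponent and the player wins the coloration of every
infinite path of transitions. Its \emph{size} is $|S|$, and it \emph{covers}
$\pi(S)$. A positional winning strategy gives a finite one of size at
most~$n$.

\paragraph{Products.}
Let $W_1,\dots,W_h$ be objectives over disjoint sets of colors
$C_1,\dots,C_h$. Colors in $C_p$, and edges carrying them, have
\emph{level}~$p$. Given an infinite word, let $p$ be the highest level
occurring infinitely often. The word is in $W_1\otimes\dots\otimes W_h$ if its
subsequence of colors of level $p$ is in $W_p$. This operation is associative
and commutes with complementation. We let $W^{\otimes h}$ be the product of
$h$ disjoint copies of $W$. The problem $\Lex(W)$ asks, given $h$ in unary, a
game with objective $W^{\otimes h}$ and a vertex, whether Eve wins from that
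vertex.

In a pregraph $H$, a \emph{$p$-step} is a path with exactly one edge of level
$p$ and no edge of higher level. Let $H^p$ be the pregraph on the same
vertices with an edge $s\re c t$ for each $p$-step from $s$ to $t$ whose edge
of level $p$ has color $c$.

\begin{lemma}\label{lem:steps}
A pregraph $H$ satisfies $W_1\otimes\dots\otimes W_h$ if and only if $H^p$
satisfies $W_p$ for all $p$.
\end{lemma}

\begin{proof}
The highest level occurring infinitely often on a path is $p$ if and only if
some suffix of the path is an infinite concatenation of $p$-steps. Conclude by
prefix-independence.
\end{proof}

Finally, suppose the objective of $\game$ is written as $W'\otimes W''$. A
\emph{top edge} is a live edge carrying a color of $W''$. For a set $T$ of top
edges, $\game[T]$ is the game with objective $W'$ in which the edges of $T$
become exits of Eve and the other top edges become exits of Adam.

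\section{Main characterization result}\label{sec:main}

\subsection{Statement of the characterization}

\begin{theorem}\label{thm:main}
Let $W$ be a Borel prefix-independent objective over finitely many colors.
Positionality refers to finite graphs.
\begin{enumerate}
\item If $W$ is positional for Eve, then so is every $W^{\otimes h}$. If
  moreover $W$ is checkable, then $\Lex(W)\in\NP$.
\item If $W$ is not positional for Eve, then $\Lex(W)$ is $\coNP$-hard.
  Moreover, there are games of size $O(h)$ with objective $W^{\otimes h}$
  which Eve wins, but not with a finite strategy of size less than $2^{h-1}$.
\item If $W$ is positional for neither player, then $\Lex(W)$ is
  $\PSPACE$-hard.
\end{enumerate}
The first two items also hold for Adam, with $\NP$ and $\coNP$ exchanged.
\end{theorem}

The last sentence follows by determinacy. We prove the first item in
Section~\ref{subsec:closure} and the other two in Section~\ref{subsec:hard}.

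\subsection{Positionality is preserved by products}\label{subsec:closure}

\begin{theorem}\label{thm:closure}
If the prefix-independent objectives $W'$ and $W''$ are positional over finite
graphs, then so is $W'\otimes W''$.
\end{theorem}

This gives the first item of Theorem~\ref{thm:main}: guess a positional
strategy, and check its reachable part using Lemma~\ref{lem:steps}.

\paragraph{Proof overview.}
Between two top edges, the players take part in a game with objective $W'$.
Seen from $W''$, Eve chooses a set of top edges and then Adam chooses one of
them. This is not a move of an ordinary game, since both players act before a
color is produced. We first show that such moves can be simulated when they
produce at least two colors. We use this to obtain a finite description of
Eve's choices, and then to order its states. Finally we fold it along that
order.

\paragraph{Choice games.}
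A \emph{choice game} has a finite set of positions. Each position $q$ has a
finite nonempty family $\cT(q)$ of \emph{options}. An option is a finite set
of pairs $(w,q')$, where $w$ is a nonempty word and $q'$ is a position. At
$q$, Eve picks an option and Adam picks a pair $(w,q')$ in it. The word $w$ is
output, and the play continues from $q'$. Eve wins if she picks an empty
option, or if the infinite output is in the objective.

\begin{lemma}\label{lem:choice}
Consider a choice game with a positional objective, in which all words have
length at least $2$. If Eve wins from every position, then she does so by
always picking the same option at the same position.
\end{lemma}

\begin{proof}
A \emph{reply} at $q$ is a map $f$ which selects an element $f(T)$ of each
$T\in\cT(q)$. We build an ordinary game with a vertex $(q,f)$ of Eve for each
position $q$ and reply $f$ at $q$. For each pair $(c_1\dots c_k,q')$ in the
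image of $f$, add a path colored $c_1\dots c_{k-1}$ from $(q,f)$ through new
vertices of Adam. This path is nonempty because $k\geq2$. From its last
vertex, add an edge colored $c_k$ to $(q',f')$ for every reply $f'$ at $q'$.
If $q'$ has no reply, add an exit of Eve instead.

Eve wins from each $(q,f)$: when her strategy in the choice game prescribes
$T$, she follows the path of $f(T)$. So she has a positional strategy $\sigma$
which wins from all these vertices. Let $M_q$ be the set of pairs chosen by
$\sigma$ at the vertices $(q,f)$.

Some option $T_q\in\cT(q)$ is contained in $M_q$. Otherwise there is a reply
$f$ whose image avoids $M_q$, which is absurd because $\sigma$ chooses from
that image at $(q,f)$. Now let $(w_0,q_1),(w_1,q_2),\dots$ be an infinite play
from $q_0$ in which Eve picks the options $T_q$. For each $i$ there is a reply
$f_i$ such that $\sigma$ chooses $(w_i,q_{i+1})$ at $(q_i,f_i)$. Hence
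$w_0w_1\dots$ colors a play consistent with $\sigma$, and is winning.
\end{proof}

\paragraph{Ordering a pregraph.}
Suppose the vertices of a pregraph are linearly ordered. A \emph{jumping path}
is an infinite sequence of edges $s_0\re{c_0}t_0,\ s_1\re{c_1}t_1,\dots$ with
$t_i\geq s_{i+1}$ for all $i$. It \emph{jumps at $i$} if $t_i>s_{i+1}$. It is
\emph{sparse} if it never jumps at two consecutive indices.

\begin{lemma}\label{lem:order}
Let $W$ be positional and let $H$ be a pregraph satisfying $W$. There is a
linear order on $V(H)$ for which all jumping paths have their coloration
in~$W$.
\end{lemma}

\begin{proof}
\emph{First step: sparse paths.}
Consider the choice game whose positions are the nonempty sets
$A\subseteq V(H)$. At $A$ there is an option $T_v$ for each $v\in A$. It
consists of the pairs $(w,A')$ such that $w$ has length $2$ or $3$ and colors
a path from $v$ to a vertex of $A'$. Eve wins from every position, by always
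picking the option of an endpoint of such a path. Lemma~\ref{lem:choice} gives
a map $g$ with $g(A)\in A$ such that always picking $T_{g(A)}$ is winning.

List the vertices as $v_1<v_2<\cdots$, where
$v_i=g(V(H)\setminus\{v_1,\dots,v_{i-1}\})$. Then $g(A_u)=u$ for
$A_u=\{v\mid v\geq u\}$. After dropping at most one edge, a sparse jumping
path can be cut into genuine paths of length $2$ or $3$. If one of them ends
in $t$ and the next starts in $u$, then $t\in A_u$. So these pieces form a
play consistent with $g$, and the coloration is in $W$. This proves the lemma
for sparse paths, in every pregraph satisfying $W$.

\emph{Second step: all paths.}
Let $M=|V(H)|!+1$. Let $H_0$ have vertices $V(H)\times\{1,\dots,M\}$, and
edges $(s,i)\re c(t,j)$ whenever $s\re c t$ in $H$ and $i\neq j$. It satisfies
$W$. We call $V(H)\times\{k\}$ the $k$-th layer.

For $k=1,\dots,M$, order $H_{k-1}$ as in the first step. Obtain $H_k$ by
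adding the edge $x\re c(u,k)$ whenever $H_{k-1}$ has an edge $x\re c(t,k)$
with $(t,k)>(u,k)$. No edge ever joins two vertices of the same layer. Thus
an infinite path of $H_k$ never enters layer $k$ twice in a row, and comes
from a sparse jumping path of $H_{k-1}$. So $H_k$ satisfies $W$.

The order used at stage $k$, restricted to layer $k$, is a linear order on
$V(H)$. By the choice of $M$, two stages $i\neq j$ give the same order. For
this order, if $s\re c t$ in $H$ and $t\geq u$, then $H_M$ has the edges
$(s,i)\re c(u,j)$ and $(s,j)\re c(u,i)$. Hence every jumping path of $H$ lifts
to a path of $H_M$ which alternates between these two layers.
\end{proof}

\paragraph{Schemes.}
Fix a game $\game$ with objective $W'\otimes W''$. A \emph{scheme} is a
pregraph $S$ satisfying $W''$, together with a vertex $\pi(s)\in V$ and a set
$T_s$ of top edges for each $s\in V(S)$, such that
\begin{itemize}
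\item Eve wins $\game[T_s]$ from $\pi(s)$; and
\item for each edge $x\re c y$ in $T_s$, there is an edge $s\re c s'$ in $S$
  with $\pi(s')=y$.
\end{itemize}
Eve wins $\game$ from each $\pi(s)$. She plays to win $\game[T_s]$, and when a
top edge is taken she starts again from the corresponding $s'$. The next lemma
is a converse. Its second part is used in Section~\ref{sec:applications}.

\begin{lemma}\label{lem:scheme}
If $W''$ is positional, there is a scheme with at most $n(m+1)$ vertices whose
image under $\pi$ is Eve's winning region. If instead $W''$ is recognized by a
deterministic parity automaton with state set $Q$, there is such a scheme with
at most $n|Q|$ vertices.
\end{lemma}

\begin{proof}
Let $R$ be Eve's winning region. For $v\in R$, let $\cT(v)$ consist of the
sets $T$ of top edges with targets in $R$ such that Eve wins $\game[T]$ from
$v$. Reading an edge $x\re c y$ as the pair $(c,y)$ defines a choice game on
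$R$ with objective $W''$.

Eve wins it from every $v\in R$. She fixes a winning strategy $\sigma$ from
$v$ in $\game$, and maintains a history consistent with $\sigma$ which ends in
the current position. She picks the set $T$ of edges that can be the next top
edge in a continuation consistent with $\sigma$. This is an option, since the
residual strategy wins $\game[T]$ and stays in $R$. When Adam picks an edge,
she extends the history by such a continuation ending in that edge. An
infinite play thus gives a play of $\sigma$ with infinitely many top edges,
whose colors form a word of $W''$.

Suppose $W''$ is positional, and group the rounds in pairs. At $v$, Eve now
picks $T\in\cT(v)$ together with an option at the target of each $e\in T$, and
Adam picks two successive edges. Eve still wins everywhere, and all words have
length $2$. By Lemma~\ref{lem:choice} she can fix a set $T_v$, and sets
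$T_{(v,e)}$ for $e\in T_v$. We take the elements $v$ and $(v,e)$ as the
vertices of the scheme, mapped to $v$ and to the target of $e$ respectively.
The edges of the scheme are Adam's possible moves.

In the second case, we may assume that all states of the automaton are
reachable, so that each of them recognizes $W''$. The product of the choice
game with the automaton is a parity game, in which we give the least priority
to Eve's moves. She wins it from all of $R\times Q$, and a positional winning
strategy~\cite{EJ91} gives a scheme on $R\times Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
Take a scheme $S$ from Lemma~\ref{lem:scheme} and order it by
Lemma~\ref{lem:order}. For each $s$, let $R_s$ be Eve's winning region in
$\game[T_s]$, and let $\sigma_s$ be a positional strategy winning from all of
$R_s$. Since $\pi(s)\in R_s$, the sets $R_s$ cover Eve's winning region in
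$\game$. For $v$ in their union, let $r(v)$ be the least $s$ with $v\in R_s$.
At $v$, Eve plays as $\sigma_{r(v)}$ does.

Consider a play of this positional strategy from such a vertex. Each move from
a vertex $v$ is allowed by $\sigma_{r(v)}$, so it is not an exit of Adam. If
it is a live edge $v\to v'$ which is not a top edge, then $v'\in R_{r(v)}$,
hence $r(v')\leq r(v)$. If it is a top edge $v\re c v'$, then it lies in
$T_{r(v)}$. In that case $S$ has an edge $r(v)\re c s'$ with $\pi(s')=v'$, and
$s'\geq r(v')$.

If the play has infinitely many top edges, their colors are therefore those of
a jumping path in $S$, and form a word of $W''$. If the play is infinite with
finitely many top edges, then $r$ is eventually equal to some $s$. A suffix of
the play is then a play of $\sigma_s$ from $R_s$, and is in $W'$.
\end{proof}

\subsection{Non-positionality implies hardness}\label{subsec:hard}

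A \emph{switch} for a player is a game $\game$ without exits, with a vertex
$v$ of that player whose outgoing edges are split into two nonempty classes,
numbered $0$ and $1$. Let $\game_b$ be the game in which only class $b$ is
kept at $v$. We require that, from $v$, the player wins $\game$ while the
opponent wins both $\game_0$ and $\game_1$.

\begin{lemma}\label{lem:switch}
If $W$ is not positional for a player, then that player has a switch with
objective $W$.
\end{lemma}

\begin{proof}
Say the player is Eve. Take a game without exits which witnesses
non-positionality and has as few edges as possible. Its restriction to Eve's
winning region is also a witness, so she wins from every vertex. Some vertex
$v$ of Eve has at least two outgoing edges, and we split them arbitrarily.

Suppose Eve wins $\game_b$ from $v$. Then she wins $\game_b$ from every
vertex, by playing as in $\game$ until $v$ is reached. By minimality she does
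so with one positional strategy. This strategy also wins $\game$, a
contradiction. By determinacy, Adam wins $\game_b$ from $v$.
\end{proof}

A switch lets the game test whether a player is committed to one truth value.
Switches for Adam play the role of existential variables, and switches for Eve
that of universal variables.

\begin{theorem}\label{thm:qbf}
Let $\Psi=Q_hx_h\cdots Q_2x_2\,\varphi$, where $\varphi$ is built from
literals $[x_i=b]$ using $\wedge$ and $\vee$. For each $i\geq2$, let
$(\game^i,v_i)$ be a switch with objective $W_i$, which is a switch for Eve if
$Q_i=\forall$ and for Adam if $Q_i=\exists$. Let $W_1$ be any objective. From
these data one can build in polynomial time a game with objective
$W_1\otimes\dots\otimes W_h$, and a vertex from which Eve wins if and only if
$\Psi$ is true.
\end{theorem}

\begin{proof}
Start with the syntax tree of $\varphi$, with edges directed away from the
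root, which is the initial vertex. Eve owns the disjunctions and Adam the
conjunctions. For each $i$ and $b$, add a \emph{gadget} $X_{i,b}$. It is a
copy of $\game^i_b$ in which the edges entering $v_i$ are redirected to the
root. A literal $[x_i=b]$ has a single edge, to the copy of $v_i$ in
$X_{i,b}$. The edges outside the gadgets carry a color of level~$1$.

The successive visits to $X_{i,0}$ and $X_{i,1}$ concatenate to a play of
$\game^i$ from $v_i$. The visits to $X_{i,b}$ alone concatenate to a play of
$\game^i_b$.

Assume $\Psi$ is true, and fix Skolem functions. For each universal $x_i$,
Eve keeps the play of $\game^i$ consistent with a winning strategy $\sigma_i$.
For each existential $x_i$ and each $b$, she keeps the play of $\game^i_b$
consistent with a winning strategy for that game.

At each visit to the root she defines an assignment. A universal $x_i$ gets
the class of the edge that $\sigma_i$ prescribes next at $v_i$. An existential
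$x_i$ gets the value of its Skolem function, which depends only on the
universal variables of higher index. This assignment satisfies $\varphi$, so
Eve can steer the play to a true literal. If its variable is universal, the
gadget entered contains the edge prescribed by $\sigma_i$. Thus she can indeed
maintain consistency.

Let $i$ be the highest level occurring infinitely often in the resulting play.
We have $i\geq2$, since the syntax tree is acyclic. If $x_i$ is universal, the
edges of level $i$ form a play of $\sigma_i$. If $x_i$ is existential, then
from some point on no gadget of higher level is entered. The values of the
higher universal variables no longer change, so $x_i$ keeps a constant value
$b$. From then on, the edges of level $i$ form a suffix of a play of
$\game^i_b$ won by Eve. In both cases Eve wins.

Now assume $\Psi$ is false. Negate $\Psi$ and substitute $1-x_i$ for each
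$x_i$. This gives a true formula with dual quantifiers, dual connectives and
the same literals. Its game, for the objectives $\overline{W_i}$, is the game
above with the players exchanged. So Adam wins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, items 2 and 3]
Since $W$ is fixed, its switches have constant size. With a switch for Eve,
Theorem~\ref{thm:qbf} reduces validity of propositional formulas to $\Lex(W)$.
With switches for both players, it reduces the truth of quantified Boolean
formulas.

For the memory bound, keep the gadgets of a switch for Eve, and replace the
syntax tree by the following chain of edges of level $1$. For $i=2,\dots,h$ in
turn, Eve announces a bit $b$, and Adam either enters $X_{i,b}$ or passes. If
he passes every time, the play takes an exit of Eve. Gadgets return to the
start of the chain. Eve wins by announcing the classes prescribed by the
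strategies $\sigma_i$.

In a finite strategy of Eve, each state lying over the start of the chain
determines the vector in $\{0,1\}^{h-1}$ that she announces if Adam keeps
passing. Suppose there are fewer than $2^{h-1}$ states, so that some vector
$\gamma$ is missing. Then in every round Adam can enter a gadget of the form
$X_{i,1-\gamma_i}$. He follows winning strategies for the games
$\game^i_{1-\gamma_i}$, and wins.
\end{proof}

\section{Games with small strategies}\label{sec:algo}

\subsection{Statement of the result}

A set $X\subseteq V$ \emph{separates} a class of winning finite strategies of
Eve from such a class for Adam if it contains every vertex covered by the
former, and no vertex covered by the latter.

\begin{theorem}\label{thm:algo}
Let $W_1,\dots,W_h$ be prefix-independent objectives. Suppose we are given a
game with objective $W_1\otimes\dots\otimes W_h$, an integer $s\geq2$, and for
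each $p$ a pregraph $U_p$ which is $s$-universal for $W_p$. Let $L$ be the
total size of this input. In deterministic time $L^{O(\log s)}$ and polynomial
space, one can compute a set separating Eve's winning strategies of size at
most $s$ from Adam's.
\end{theorem}

In particular, this set gives the winner at every vertex from which the winner
has a strategy of size at most $s$. The pregraphs $U_p$ need not be monotone.

\paragraph{Proof overview.}
We describe a procedure $\Sep(\game,p,a,b)$ for games whose live edges have
level at most $p$. It separates Eve's winning strategies of size at most $a$
from Adam's of size at most $b$.

Removing the transitions of level $p$ breaks a strategy into strongly
connected components. At most one of them is heavy, in the sense of exceeding
half of the size bound. Recursive calls with $a$ or $b$ halved are cheap, and
suffice unless both players are in their heavy components. This cannot happen
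twice with an edge of level $p$ in between, since the same word would then
color a cycle in both strategies. We use this to decide, by cheap calls only,
which edges of level $p$ to count as won from the heavy components. One
expensive call then separates these components, and cheap calls do the rest.

\subsection{Proof of Theorem~\ref{thm:algo}}

If $a=0$ we return $\varnothing$, and otherwise if $b=0$ we return $V$. If
$p=0$, all edges are exits, and we return the vertices from which Eve wins in
one move. From now on $a,b,p\geq1$, and the top edges are the live edges of
level $p$. A \emph{cheap call} is a call with parameters
$(p-1,\lfloor a/2\rfloor,b)$ or $(p-1,a,\lfloor b/2\rfloor)$.

\paragraph{What cheap calls can do.}
Let $X\subseteq V$. A set $K$ of states of a strategy of Eve is
\emph{$X$-small} if
\[
|K|\leq a/2,\qquad\text{or}\qquad |K|\leq a\ \text{ and }\ \pi(K)\subseteq X.
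\]
A set $K$ of states of a strategy of Adam is $X$-small if
\[
|K|\leq b/2,\qquad\text{or}\qquad
|K|\leq b\ \text{ and }\ \pi(K)\cap X=\varnothing.
\]
A strategy is $X$-small if its set of states is. It is \emph{$X$-tame} if all
its strongly connected components are $X$-small.

\begin{lemma}\label{lem:light}
Let $\game'$ be a game whose live edges have level less than $p$. With at most
$2(n+1)^2$ cheap calls, one can compute a set $\Light(\game',X)$ separating
Eve's $X$-tame winning strategies from Adam's.
\end{lemma}

\begin{proof}
Let $Y_1=\Sep(\game',p-1,\lfloor a/2\rfloor,b)$ and
$Y_2=\Sep(\game',p-1,a,\lfloor b/2\rfloor)$. An $X$-small winning strategy of
Eve covers a subset of $Y_1$ or of $Y_2\cap X$. One of Adam avoids $Y_1$, and
also avoids $Y_2$ or $X$. So $Y_1\cup(Y_2\cap X)$ separates the $X$-small
strategies.

Next, let $D$ be a procedure which, in all such games, separates Eve's
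$X$-small strategies from a class $\mathcal A$. Here $\mathcal A$ is either
Adam's $X$-small or his $X$-tame winning strategies. We show how to replace
``small'' by ``tame'' for Eve. For $Y\subseteq V$, let $\game'_Y$ be obtained
by turning the live edges with target in $Y$ into exits of Eve. Start from
$Y=\varnothing$ and repeat $Y\leftarrow Y\cup D(\game'_Y)$ until $Y$ is
stable. This takes at most $n+1$ calls to $D$.

A strategy in $\mathcal A$ which avoids $Y$ uses no modified edge. It is
therefore still in $\mathcal A$ for $\game'_Y$, and by induction it avoids the
final $Y$.

Suppose an $X$-tame winning strategy of Eve has a component $K$ with
$\pi(K)\not\subseteq Y$ at the end. Choose $K$ so that all other components
reachable from it are mapped into $Y$. The transitions leaving $K$ then follow
exits of Eve in $\game'_Y$. So $K$ is an $X$-small winning strategy in
$\game'_Y$, and $\pi(K)\subseteq D(\game'_Y)\subseteq Y$, a contradiction.

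Applying this construction for Eve, and then its symmetric version for Adam,
proves the lemma.
\end{proof}

\paragraph{Value iteration.}
Let $U$ be a pregraph with colors of level $p$, and let a set
$X_u\subseteq V$ be given for each $u\in V(U)$. We maintain sets
$Y_u\subseteq V$, initially equal to $V$, and write
\[
T_u=\{\text{top edges }x\re c y\ \mid\ y\in Y_{u'}
      \text{ for some edge }u\re c u'\text{ of }U\}.
\]
A round performs the update
\[
Y_u\leftarrow Y_u\cap\Light(\game[T_u],X_u)
\]
for each $u$ in turn. We stop after a round in which nothing changes.

Let $S$ be a winning finite strategy in $\game$, for either player. Write
$t\Rightarrow t'$ if $t'$ is reachable from $t$ by transitions of level less
than $p$. Let $S[t]$ consist of these states $t'$ and their transitions of
level less than $p$. If $S$ is Eve's, then $S[t]$ is winning in $\game[T]$
when all top edges it uses are in $T$. If $S$ is Adam's, it is winning when
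none of them is. By Lemma~\ref{lem:steps}, $S^p$ satisfies $W_p$ in the first
case and $\overline{W_p}$ in the second.

\begin{lemma}\label{lem:iteration}
The following hold when the iteration stops.
\begin{enumerate}
\item Let $S$ be a winning finite strategy of Eve and $f:S^p\to U$ a morphism,
  such that $S[t]$ is $X_{f(t)}$-tame for every $t$. Then for every $t$ we
  have $\pi(t)\in Y_{f(t)}$, and all top edges used by $S[t]$ are in
  $T_{f(t)}$.
\item Let $S$ be a winning finite strategy of Adam. If $\pi(t)\in Y_u$ and
  $S[t]$ is $X_u$-tame, then there are edges $t\re c t'$ in $S^p$ and
  $u\re c u'$ in $U$ with $\pi(t')\in Y_{u'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, assume that $\pi(t)\in Y_{f(t)}$ for all $t$, as is the
case initially. A top edge $x\re c y$ used by $S[t]$ gives an edge
$t\re c t'$ of $S^p$ with $\pi(t')=y$. Since $f(t)\re c f(t')$ in $U$ and
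$y\in Y_{f(t')}$, this top edge is in $T_{f(t)}$. So $S[t]$ is a tame winning
strategy in $\game[T_{f(t)}]$, and no update removes $\pi(t)$ from $Y_{f(t)}$.

For the second item, stability gives $\pi(t)\in\Light(\game[T_u],X_u)$. So
$S[t]$ is not winning for Adam in $\game[T_u]$, which means that it uses an
edge of $T_u$. The definition of $T_u$ gives the conclusion.
\end{proof}

\paragraph{The procedure.}
Let $S$ be any winning strategy of Eve of size at most $a$, and $S'$ any
winning strategy of Adam of size at most $b$. They are used only in the
analysis, and the arguments about each are independent of the other. A
component of $\Rightarrow$ is \emph{heavy} if it has more than $a/2$ states in
the case of $S$, and more than $b/2$ in the case of $S'$. Each strategy has at
most one heavy component. Since $a\leq s$, we may fix a morphism
$f:S^p\to U_p$.

\medskip\noindent\emph{First step: classifying the top edges.}
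For each $z\in V(U_p)$, define a pregraph $U^z$ on $V(U_p)\times\{0,1\}$ by
\[
(u,i)\re c(u',j)\quad\iff\quad
u\re c u'\text{ in }U_p,\ \text{ and if $j=1$ then also }u\re c z\text{ in }U_p.
\]
Run the value iteration on $U^z$ with $X_{(u,0)}=\varnothing$ and
$X_{(u,1)}=V$. Let $T^z$ be the final value of $T_{(z,1)}$, and let
$T=\bigcup_zT^z$.

\begin{lemma}\label{lem:classify}
If $k$ lies in the heavy component of $S$, then all top edges used by $S[k]$
are in $T$. If $k'$ lies in the heavy component of $S'$, then no top edge used
by $S'[k']$ is in $T$.
\end{lemma}

\begin{proof}
For the first claim, take $z=f(k)$. Put $\tilde f(t)=(f(t),1)$ if
$t\Rightarrow k$, and $\tilde f(t)=(f(t),0)$ otherwise. If $t\re c t'$ is an
edge of $S^p$ and $t'\Rightarrow k$, then $t\re c k$ is an edge of $S^p$ too,
so $f(t)\re c z$. Hence $\tilde f$ is a morphism from $S^p$ to $U^z$. Every
$S[t]$ is $V$-tame. If $t\not\Rightarrow k$, then $S[t]$ has no heavy
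component and is $\varnothing$-tame. The first item of
Lemma~\ref{lem:iteration} applies, and $\tilde f(k)=(z,1)$.

For the second claim, suppose that $S'[k']$ uses an edge of some $T^z$. We
construct infinite paths
\[
k'\re{c_1}t_1\re{c_2}t_2\cdots\ \text{ in }S'^p
\qquad\text{and}\qquad
(z,1)\re{c_1}(u_1,j_1)\re{c_2}(u_2,j_2)\cdots\ \text{ in }U^z,
\]
with $\pi(t_i)\in Y_{(u_i,j_i)}$ for all $i\geq1$. The first edges exist by
the definition of $T^z$. To continue after $i$ edges by
Lemma~\ref{lem:iteration}, we need $S'[t_i]$ to be $X_{(u_i,j_i)}$-tame.

If $j_i=0$, this holds because $|S'|\leq b$ and $X_{(u_i,0)}=\varnothing$. If
$j_i=1$, then $w=c_1\dots c_i$ colors a cycle through $z$ in $U_p$, so
$w^\omega\in W_p$. If we had $t_i\Rightarrow k'$, then $w$ would also color a
cycle through $k'$ in $S'^p$, which satisfies $\overline{W_p}$. So
$t_i\not\Rightarrow k'$. Thus $S'[t_i]$ has no heavy component and is tame.

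The word $c_1c_2\dots$ now colors a path in $U_p$ and a path in $S'^p$, a
contradiction.
\end{proof}

\noindent\emph{Second step: the expensive call.}
Compute $X=\Sep(\game[T],p-1,a,b)$. By Lemma~\ref{lem:classify}, $S[k]$ and
$S'[k']$ are winning in $\game[T]$ for their respective players. So $\pi$ maps
the heavy component of $S$, if there is one, into $X$. Likewise it maps the
heavy component of $S'$ outside $X$. Therefore all $S[t]$ and all $S'[t]$ are
$X$-tame.

\medskip\noindent\emph{Third step: the answer.}
Run the value iteration on $U_p$ with $X_u=X$ for all $u$, and return
$\bigcup_uY_u$. This set contains $\pi(S)$ by the first item of
Lemma~\ref{lem:iteration}. If it met $\pi(S')$, repeated use of the second
item would give infinite paths in $S'^p$ and in $U_p$ with the same
coloration, which is impossible. So $\Sep$ is correct.

\paragraph{Running time.}
Let $N=\max_p|V(U_p)|$. An invocation runs at most $N+1$ value iterations,
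each with at most $2Nn+1$ rounds of at most $2N$ updates. So it makes at most
$q=O(n^3N^3)$ cheap calls and one expensive call, and otherwise takes
polynomial time.

Let $\ell$ be the sum of the binary lengths of $a$ and $b$. A cheap call
lowers $\ell$ by one. Let $\tau(\ell)$ be the largest possible total number of
invocations, over all $p\leq h$. A chain of expensive calls contains at most
$h+1$ invocations, so
\[
\tau(0)=1,\qquad \tau(\ell)\leq(h+1)\bigl(1+q\,\tau(\ell-1)\bigr).
\]
Thus $\tau(\ell)\leq((h+1)(q+1))^\ell$. The initial call $\Sep(\game,h,s,s)$
has $\ell\leq2\log_2s+2$. The recursion has depth at most $h$, which gives the
space bound. This proves Theorem~\ref{thm:algo}.\qed

\subsection{Two limits of the result}

Let $W_{\mathrm{const}}$ be the set of eventually constant words over
$\{0,1\}$. It is $\omega$-regular, so it has universal graphs of polynomial
size by Lemma~\ref{lem:regular} below.

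First, an analogue of Theorem~\ref{thm:algo} for intersections would put $\NP$
in quasi-polynomial time. Given a CNF formula, let Adam repeatedly pick a
clause and Eve a literal $[x_i=b]$ in it. Require that, for every $i$, the
values given to $x_i$ change only finitely often. If the formula is
satisfiable, Eve wins positionally. Otherwise Adam wins by cycling through the
clauses. In both cases the winner has a strategy of polynomial size.

Second, removing $\log s$ from the exponent would have consequences in proof
complexity. Recall that a tree-like resolution refutation of a CNF formula can
be viewed as a decision tree whose leaves name falsified clauses.

\begin{proposition}\label{prop:resolution}
Suppose the separation problem of Theorem~\ref{thm:algo} can be solved for
powers of $W_{\mathrm{const}}$ in time polynomial in $L$ and $s$. Then
satisfiable CNF formulas $F$ can be distinguished from those with a tree-like
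refutation of size $t$, in time polynomial in $|F|$ and $t$.
\end{proposition}

The conclusion says that tree-like resolution is weakly
automatizable~\cite{AB04}. The best bound we know of for this task is
quasi-polynomial~\cite{BP96}.

\begin{proof}
Let $F$ have $k$ variables. We use a level for each pair
$(\delta,i)\in\{1,\dots,k\}^2$, where smaller $\delta$ gives higher levels.
One more level, the lowest, carries the connecting edges. In each round Adam
does one of two things. He may \emph{query} a pair $(\delta,i)$, and Eve
answers with a bit $b$. Or he may \emph{challenge} with a clause, in which
case Eve picks a literal $[x_i=b]$ in it and Adam picks $\delta$. In both
cases the round ends with an edge of color $b$ and level $(\delta,i)$.

If $F$ is satisfiable, Eve wins positionally by following a satisfying
assignment. Suppose instead that there is a decision tree with $t$ nodes, with
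no variable repeated on a branch and the root at depth~$1$. Adam remembers a
current node. At an inner node of depth $\delta$ testing $x_i$, he queries
$(\delta,i)$ and moves to the child $b$. At a leaf he challenges with its
clause. Eve's literal $[x_i=b]$ contradicts the branch at an ancestor testing
$x_i$. Adam picks the depth $\delta$ of that ancestor and moves to its
child~$b$.

Let $\delta$ be the least depth used infinitely often. Eventually the current
node stays strictly below one fixed node of depth $\delta$, testing some
$x_i$. Each later use of depth $\delta$ moves to the other child of that node.
So $(\delta,i)$ is the highest level occurring infinitely often, and its
colors eventually alternate. Thus Adam has a winning strategy of size at most
$tn$.
\end{proof}

\section{Examples and applications}\label{sec:applications}

\subsection{Objectives with small universal graphs}

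Say that $W$ has \emph{small universal graphs} if an $s$-universal pregraph
for $W$ can be computed in time polynomial in $s$.

\begin{corollary}\label{cor:qp}
Let $W$ be a Borel prefix-independent objective over finitely many colors,
with small universal graphs. If $W$ is positional for both players, then
$\Lex(W)$ is solvable in quasi-polynomial time. Otherwise $\Lex(W)$ is
$\NP$-hard or $\coNP$-hard.
\end{corollary}

\begin{proof}
In the first case the winner has a strategy of size at most $n$ by
Theorem~\ref{thm:closure}, and Theorem~\ref{thm:algo} applies. The second case
is Theorem~\ref{thm:main}.
\end{proof}

\begin{lemma}\label{lem:regular}
Every prefix-independent $\omega$-regular objective has small universal
graphs.
\end{lemma}

\begin{proof}
Fix a deterministic parity automaton for $W$ whose states $Q$ are all
reachable. Let $P$ be the pregraph of signatures which is $s|Q|$-universal for
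its parity condition~\cite{EJ91,Ohl23}. It has size polynomial in $s$, since
the number of priorities is fixed. Let $U$ have the maps $g:Q\to V(P)$ as
vertices. Put $g\re c g'$ if, for every transition of the automaton from $q$
to $q'$ reading $c$ with priority $d$, we have $g(q)\re d g'(q')$ in $P$.

Along a path of $U$, the run of the automaton follows a path of $P$, so $U$
satisfies $W$. If $H$ satisfies $W$ and has at most $s$ vertices, then its
product with the automaton satisfies the parity condition, because every state
recognizes $W$. A morphism $f$ from this product to $P$ gives the morphism
$v\mapsto f(v,\cdot)$ from $H$ to $U$.
\end{proof}

\subsection{The $\omega$-regular case}

\begin{theorem}\label{thm:regular}
Let $W$ be prefix-independent and $\omega$-regular. If $W$ is positional for
both players, then $\Lex(W)$ reduces in polynomial time to solving parity
games. It is $\NP$-complete if $W$ is positional for Eve only,
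$\coNP$-complete if $W$ is positional for Adam only, and $\PSPACE$-complete if
$W$ is positional for neither.
\end{theorem}

\begin{proof}
An $\omega$-regular objective which is positional over finite graphs is
positional over all graphs~\cite{CO24}. A prefix-independent objective which
is positional for both players over all edge-colored graphs is a parity
condition, for a suitable assignment of priorities to colors~\cite{CN06}. A
product of parity conditions is again one, after shifting the priorities of
each factor by an even amount above those of the previous factor. This proves
the first claim.

Since $W$ is checkable, Theorem~\ref{thm:main} gives all the rest except
membership in $\PSPACE$. For this, let $W''$ be the highest factor. Guess a
candidate scheme with at most $n|Q|$ vertices whose image contains the initial
vertex. Check that it satisfies $W''$ and has the required edges. Then check
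recursively, for one $s$ at a time, that Eve wins $\game[T_s]$ from $\pi(s)$.
This is correct by Lemma~\ref{lem:scheme}. The recursion has depth $h$ and
stores polynomially many bits at each depth, so Savitch's theorem concludes.
\end{proof}

In the first case $\Lex(W)$ is solvable in polynomial time by the
preprint~\cite{SP26}; none of our proofs depends on that result. Which of the
four cases holds can be decided in polynomial time from a deterministic parity
automaton for $W$~\cite{CO24}.

\subsection{Mixing factors}

\begin{theorem}\label{thm:ph}
Let $W_\exists$ and $W_\forall$ be checkable Borel prefix-independent
objectives, the first positional for Eve only and the second for Adam only.
Fix $k\geq1$. Consider products of $k$ blocks of arbitrary lengths, which are
alternately powers of $W_\exists$ and of $W_\forall$. Deciding whether Eve
wins is $\Sigma^p_k$-complete if the highest block is a power of $W_\exists$,
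and $\Pi^p_k$-complete otherwise.
\end{theorem}

\begin{proof}
Hardness follows from Theorem~\ref{thm:qbf}, taking for $W_1$ one more factor
of the lowest block.

We prove membership by induction on $k$, for games with exits. By determinacy
and symmetry, we may assume that the highest block $W''$ is a power of
$W_\exists$. The case $k=1$ is Theorem~\ref{thm:main}. For $k>1$, the block
$W''$ is positional by Theorem~\ref{thm:closure}. By Lemma~\ref{lem:scheme},
it suffices to guess a scheme of polynomial size. We check that it satisfies
$W''$ using Lemma~\ref{lem:steps}. What remains is a conjunction of
polynomially many statements that Eve wins some $\game[T_s]$, each of which is
in $\Pi^p_{k-1}$ by induction.
\end{proof}

\subsection{A few examples}

In each example the set of colors is fixed, and games with the objective
itself are solvable in polynomial time.

\paragraph{A forbidden factor.}
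Let $W$ require finitely many occurrences of $bb$ in a word over $\{a,b\}$. It
is positional for Eve~\cite{Kop08,Ohl23}. A vertex of Adam with two cycles
colored $ab$ and $ba$ is a switch for him. So $\Lex(W)$ is $\NP$-complete.

\paragraph{Finitary parity.}
With priorities $\{0,1,2\}$, this objective is checkable and positional for
Eve, while Adam needs infinite memory~\cite{CHH09}. So $\Lex(W)$ is
$\NP$-complete.

\paragraph{Mean-payoff B\"uchi.}
Consider the conjunction of a B\"uchi condition with nonnegative mean payoff,
over the weights $\{-1,0,1\}$. It is checkable and positional for Adam, while
Eve needs infinite memory~\cite{CHJ05,CD12}. So $\Lex(W)$ is $\coNP$-complete.

\paragraph{Two colors out of three.}
Let $W$ require that exactly two of $a,b,c$ occur infinitely often. Two loops
colored $a$ and $b$ form a switch for Eve. Two cycles colored $ab$ and $bc$
form a switch for Adam. So $\Lex(W)$ is $\PSPACE$-complete.

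\section{Conclusion}

For a single objective, memory requirements say little about the cost of
solving games. For lexicographical products the two are closely tied. Any
failure of positionality in a factor can be amplified into exponential memory
and computational hardness. In the other direction, small strategies and small
universal graphs for the factors together give a quasi-polynomial algorithm.

\paragraph{Open problems.}
Outside the $\omega$-regular case, our result for objectives positional for
both players stops short of polynomial time. Is $\Lex(W)$ in $\mathsf P$ for
every such $W$ with small universal graphs? Proposition~\ref{prop:resolution}
is no obstacle here, since it uses a factor which is not positional for Adam.
We also do not know which objectives positional for neither player, beyond the
$\omega$-regular ones, have $\Lex(W)$ in $\PSPACE$.

\end{document}
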